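# The energy and information cost of fast and accurate feedback adaptation

Claude

*Autonomous unpublished manuscript*

**Models of bacterial chemotaxis suggest that adaptation dissipates energy in proportion to its speed times the logarithm of its inverse error. We prove such a relation for every finite Markov network in which the signal acts on the free energy of a bounded activity that is also the output. The error must be measured over a band of frequencies. If the linear response at all frequencies below $\omega$ is at most a fraction $\epsilon\le1/4$ of the sensitivity $\chi_*$, then the entropy production rate exceeds $(16/\pi)\chi_*\omega\ln(1/\epsilon)$. For sensitivities below $1/8$, explicit networks attain this bound within a factor of 20. The proof rests on a sharp inequality that limits the recovery from a stimulus by the dissipation alone. For a fast two-state activity, we also find the least possible product of transfer entropy and normalized memory noise at a given speed and accuracy.**

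An adapting sensor responds to a change in its environment and then returns toward its former activity. In *E. coli* the return is produced by a feedback loop between the kinase activity and the methylation of the receptor [1]. Lan *et al.* found that, in models of this loop, the dissipation is proportional to the adaptation speed times the logarithm of the inverse steady-state error [2]. This energy–speed–accuracy relation has since been examined in several other models [3–6].

Ito and Sagawa asked what information the same loop needs [7]. They bounded a heat-like measure of robustness by the transfer entropy [8] from activity to methylation, and they regarded this robustness as complementary to the accuracy of Ref. [2].

Their Langevin model exposes a difficulty with both approaches. Its steady-state error is zero although its dissipation is finite, so no universal law can charge for the logarithm of that error. In discrete models, too, the error can be reduced simply by extending the methylation range [4]. Moreover, the stationary robustness of their model is negative, so their inequality does not force any information to flow. It remains to identify what an adapting network must pay for.

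In this article we show that it pays for rejecting a *band* of slow signals. With accuracy defined in this way, the logarithmic law holds for any number of hidden states, with any wiring and at any distance from equilibrium, provided that the signal couples to the output as specified below. A parallel law holds for the transfer entropy when the activity is a fast two-state variable.

## Results

**Model.** We consider an irreducible Markov jump process on a finite set of states, in which every transition has a reverse. State $x$ has an activity $a_x\in[0,1]$. A signal $h$ lowers its free energy by $ha_x$, in units of $k_BT$. The transition state between $x$ and $y$ has an activity $a_{xy}=a_{yx}\in[0,1]$, so that the rate from $x$ to $y$ is

$$w_{xy}(h)=w_{xy}\,e^{h(a_{xy}-a_x)}.\tag{1}$$

We call such a process a *network*. A two-state receptor with an arbitrary modification machinery is an example, if the ligand changes only the rates of activation and deactivation, in opposite directions.

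Let $p$ be the stationary distribution at the background level $h=0$. We write $\langle\cdots\rangle$ for the average over $p$, and $\phi_{xy}=p_xw_{xy}$ for the fluxes. The entropy production rate, in units of $k_B$, is

$$\sigma=\sum_{x\ne y}\phi_{xy}\ln\frac{\phi_{xy}}{\phi_{yx}}.\tag{2}$$

**Speed and accuracy of adaptation.** A weak signal changes the mean activity by $\int_0^\infty R(t')h(t-t')\,dt'$. The susceptibility and the step response are

$$\chi(s)=\int_0^\infty R(t)e^{-st}dt,\qquad X(t)=\int_0^tR(t')\,dt'.$$

Averaging the step response over a time $\tau$ gives

$$X_\tau:=\frac1\tau\int_0^\infty X(t)e^{-t/\tau}dt=\chi(1/\tau).$$

We define the *sensitivity* as $\chi_*:=\sup_{\tau>0}X_\tau$. A network with $\chi_*>0$ *adapts with speed $\omega$ and error $\epsilon$* if

$$|\chi(i\nu)|\le\epsilon\chi_*\qquad\text{for all }|\nu|\le\omega.\tag{3}$$

The case $\nu=0$ bounds the steady-state error. The other frequencies require the same accuracy while the background drifts. Frequency responses of this kind have been measured in *E. coli* [9].

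**Dissipation limits the speed of recovery.** In equilibrium the step response never decreases. Our first result says how fast its average can decrease out of equilibrium.

**Theorem 1.** *Every network satisfies*

$$\mathrm{Re}\,[s\chi(s)]\ge-\frac{\sigma}{16}\quad(\mathrm{Re}\,s\ge0),\qquad\qquad \frac{dX_\tau}{d\tau}\ge-\frac\sigma{16}\quad(\tau>0).\tag{4}$$

*The constant $1/16$ is optimal in both inequalities.*

For example, suppose that the activity jumps rapidly by $\chi_0$ and then returns to its baseline as $e^{-\lambda t}$. In the limit of an instantaneous jump, Eq. (4) gives $\sigma\ge16\chi_0\lambda$.

A version for finite steps also holds. If $a_x\in\{0,1\}$ and the signal steps from $0$ to $h>0$, the mean activity averaged over a time $\tau$ obeys

$$\frac{d\langle a\rangle_\tau}{d\tau}\ge-\frac{\sigma}{16}\,h\,e^{2h},\tag{5}$$

where $\sigma$ is the dissipation before the step (Supplementary note 4).

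**Energy–speed–accuracy relation.** Our main result is the following pair of bounds.

**Theorem 2.** *If a network adapts with speed $\omega>0$ and error $0<\epsilon\le1/4$, then*

$$\sigma>\frac{16}{\pi}\,\chi_*\,\omega\ln\frac1\epsilon.\tag{6}$$

**Theorem 3.** *Let $0<\bar\chi<1/8$, $\omega>0$ and $0<\epsilon\le1/4$. There is a network with $\chi_*\ge\bar\chi$ that adapts with speed $\omega$ and error $\epsilon$, and has $\sigma<100\,\bar\chi\,\omega\ln(1/\epsilon)$.*

Let $\sigma_{\min}$ be the infimum of $\sigma$ over all networks that meet this specification. In the stated range of parameters,

$$\frac{16}\pi\le\frac{\sigma_{\min}}{\bar\chi\,\omega\ln(1/\epsilon)}\le100.\tag{7}$$

The dependence of the minimal cost on sensitivity, speed and accuracy is thus determined up to a numerical factor.

Plain integral feedback is far from this optimum. Its response $\chi_0s/(s+\lambda)$ satisfies Eq. (3) only if $\lambda\ge\omega\sqrt{1-\epsilon^2}/\epsilon$. By Theorem 1, its cost then grows at least as $1/\epsilon$. The networks of Theorem 3 reach the logarithm by combining driven cycles whose responses cancel within the band.

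Inequalities (4) and (6) also hold for stable linear Langevin networks in which the signal is a force on $a$, with $16$ replaced by $4/\mathrm{Var}(a)$ (Supplementary note 4). This class contains the model of Ref. [7].

**Information–speed–accuracy relation.** We now divide the state into an activity $a\in\{0,1\}$ and a finite memory $m$.

- At fixed $m$, the activity switches on at rate $kq_me^{h/2}$ and off at rate $k(1-q_m)e^{-h/2}$, where $0<q_m<1$.
- At fixed $a$, the memory jumps with rates $w^a_{mm'}$ that do not depend on $h$.

We take the fast-activity limit $k\to\infty$, which corresponds to the separation of time scales in Ref. [7]. The step response then begins with the jump $\chi_0=\langle q_m(1-q_m)\rangle$. The memory contributes the slow noise $V=\mathrm{Var}(q_m)$ to the activity. As in Ref. [7], the transfer entropy rate $\dot I^{\rm tr}$ is the conditional mutual information $I(a_t:m_{t+dt}\,|\,m_t)$ per unit time.

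**Theorem 4.** *Let $\omega>0$ and $0<\epsilon<1$. In the fast-activity limit, suppose that $|\chi(i\nu)|\le\epsilon\chi_0$ for $|\nu|\le\omega$. Then*

$$\dot I^{\rm tr}\,\frac{V}{\chi_0^2}\ \ge\ \frac{2\omega}{\pi}\left[\ln\frac1{\epsilon^2}-1+\epsilon^2\right].\tag{8}$$

*For every such $\omega$ and $\epsilon$, the right-hand side is the infimum of the left-hand side over all finite memories that satisfy the hypothesis.*

Since $\chi_0+V=\mathrm{Var}(a)\le1/4$, Eq. (8) gives a positive lower bound on the transfer entropy itself. Its leading term is a bandwidth times the logarithm of a power ratio, as in the Shannon–Hartley formula. The transfer entropy therefore limits a task that a cell performs without any channel code: rejecting slow changes of its environment.

**Comparison with earlier bounds.** The Harada–Sasa equality [10] and the recent fluctuation–response inequalities [11–14] involve the fluctuations as well as the response. Theorem 1 contains only the response and the dissipation. Its proof uses the standard splitting of the response into an equilibrium-like term and a current term [15], and a Cauchy–Schwarz estimate of the kind used in Ref. [16]. On the imaginary axis, this estimate is the finite-frequency bound of Zheng and Lu [13]. The additional step is to eliminate the fluctuations, which shows that $s\chi(s)+\sigma/16$ behaves as a passive admittance.

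Theorem 2 then follows by adapting the argument of Bode and Fano for broadband impedance matching [17]. The logarithm thus comes from causality.

Bode integrals have been used to bound information rates in the control of linear plants [18]. The signal-to-noise cost of reducing the sensitivity of a linear loop [19] is a close precursor of Eq. (8). Tkačik, Gagrani and Khammash recently bounded the speed of the antithetic controller by transfer entropies in the linear-noise approximation [20]. Theorem 4 concerns a different plant, and allows an arbitrary discrete, nonlinear memory.

## Discussion

Equations (4)–(6) bound the dissipation from the mean response alone. They require a calibration of the signal in units of $k_BT$ and of the activity range, but no observation of the memory or of the noise.

The coupling (1) is essential. If the signal acts on a variable other than the output, feedforward networks can adapt in equilibrium [21, 22].

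Theorems 2–4 concern linear response around one background level. The networks of Theorem 3 are large and are tuned to that background, and we have not found the optimal constant in Eq. (7). The infimum in Theorem 4 is approached as $V\to0$. We do not claim that Eq. (8) is tight at a prescribed $V$.

## Method

**Derivation of inequalities (4).** Let $(Lf)_x=\sum_yw_{xy}(f_y-f_x)$ and $\delta a=a-\langle a\rangle$. On functions of zero mean, the spectrum of $L$ lies in the open left half-plane. Hence $g=(s-L)^{-1}\delta a$ is defined for $\mathrm{Re}\,s\ge0$. First-order perturbation of the master equation gives

$$\chi(s)=\sum_{x\ne y}\phi_{xy}(a_{xy}-a_x)(g_y-g_x).\tag{9}$$

In particular, $\chi$ is rational, has no pole with $\mathrm{Re}\,s\ge0$, and vanishes at infinity.

Orient each edge $e=(x,y)$ once, and put

$$j_e=\phi_{xy}-\phi_{yx},\qquad A_e=\phi_{xy}+\phi_{yx},\qquad\nabla_eg=g_y-g_x,\qquad a_e=a_{xy}.$$

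Stationarity gives $\langle Lg\rangle=\sum_ej_e\nabla_eg=0$ and

$$\mathcal E:=-\mathrm{Re}\langle g^*Lg\rangle=\tfrac12\sum_eA_e|\nabla_eg|^2,$$

where $g^*$ is the complex conjugate. Equation (9) can therefore be written as

$$\chi(s)=-\langle\delta a\,Lg\rangle+\sum_ej_e\left(a_e-\tfrac12\right)\nabla_eg.\tag{10}$$

Since $\delta a$ is real, it equals $(s^*-L)g^*$. The first term thus satisfies

$$\mathrm{Re}\left[-s\langle\delta a\,Lg\rangle\right]=|s|^2\mathcal E+(\mathrm{Re}\,s)\langle|Lg|^2\rangle\ge|s|^2\mathcal E.\tag{11}$$

The elementary inequality $(b-c)\ln(b/c)\ge2(b-c)^2/(b+c)$ gives

$$\sum_ej_e^2/A_e\le\sigma/2.\tag{12}$$

By the Cauchy–Schwarz inequality and $|a_e-\frac12|\le\frac12$, the second term of Eq. (10) has modulus at most $\frac12\sqrt{\sigma\mathcal E}$. We obtain

$$\mathrm{Re}[s\chi(s)]\ge|s|^2\mathcal E-\tfrac12|s|\sqrt{\sigma\mathcal E}\ge-\sigma/16.$$

The function $Y(s)=s\chi(s)+\sigma/16$ thus has a nonnegative real part in the right half-plane. For real $s>0$, the Schwarz–Pick lemma gives $|Y'(s)|\le Y(s)/s$, so $Y(s)/s$ is nonincreasing. With $s=1/\tau$, this says that $X_\tau+\sigma\tau/16$ is nondecreasing. Optimality of the constant is shown in Supplementary note 2. ∎

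**Derivation of inequality (6).** We use the Poisson–Jensen inequality. Let $F\not\equiv0$ be a real rational function that is bounded for $\mathrm{Re}\,s\ge0$. Then, for $s>0$,

$$\ln|F(s)|\le\int_0^\infty P_s(\nu)\ln|F(i\nu)|\,d\nu,\qquad P_s(\nu)=\frac2\pi\frac{s}{s^2+\nu^2}.\tag{13}$$

Equality holds if $F$ has no zero with $\mathrm{Re}\,s>0$.

Choose the time unit so that $\omega=1$, and put $u=\ln(1/\epsilon)/\pi$. Since $\epsilon\le1/4$, we have $u>0.44$. Suppose that Eq. (6) fails, so that $\sigma/16\le u\chi_*$. By Theorem 1, the reflection coefficient

$$\rho(s)=\frac{s\chi(s)}{s\chi(s)+2u\chi_*}$$

satisfies $|\rho|\le1$ for $\mathrm{Re}\,s\ge0$. For $0<\nu\le1$, Eq. (3) gives

$$-\ln|\rho(i\nu)|\ge f(\nu):=\ln\left(\frac{2u}{\epsilon\nu}-1\right).$$

We compare $\rho$ with $\rho_0(s)=s/(s+2u)$, which corresponds to the constant response $\chi_*$. Put

$$f_0(\nu):=-\ln|\rho_0(i\nu)|=\tfrac12\ln(1+4u^2/\nu^2).$$

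On $(0,1]$, the inequality $f\ge f_0$ is equivalent to $u(1-\epsilon^2)\ge\epsilon\nu$, which holds. Since $2u-\epsilon>1/e$, we also have

$$\int_0^1f\,d\nu\ge\ln\frac{2u-\epsilon}{\epsilon}+1>\ln\frac1\epsilon=\pi u=\int_0^\infty f_0\,d\nu.$$

The kernel $P_s(\nu)$ decreases in $\nu$. Applying Eq. (13) to $\rho$, and with equality to $\rho_0$, we find for every $s>0$

$$\ln\frac{\rho_0(s)}{|\rho(s)|}\ge\int_0^1P_s(f-f_0)\,d\nu-\int_1^\infty P_sf_0\,d\nu\ge P_s(1)\left[\int_0^1f\,d\nu-\int_0^\infty f_0\,d\nu\right]>0.$$

On the other hand, $\chi(0)<\chi_*$ and $\chi(\infty)=0$, so $\chi(s_*)=\chi_*$ at some $s_*>0$. There $\rho(s_*)=\rho_0(s_*)$, which is a contradiction. ∎

## Supplementary information

**Supplementary note 1 | The fast-activity limit.**

Let $\bar L$ be the generator with rates $\bar w_{mm'}=(1-q_m)w^0_{mm'}+q_mw^1_{mm'}$, and let $\mu$ be its stationary distribution. Put

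$$\Phi_{mm'}=\mu_m\bar w_{mm'},\qquad r_{mm'}=q_mw^1_{mm'}/\bar w_{mm'}.$$

Thus $r_{mm'}$ is the probability that the receptor is active at a jump $m\to m'$. Conversely, a choice of $\bar w$, $q$ and $r$ determines the rates $w^a$. We write $D(\cdot\|\cdot)$ for the binary relative entropy. We claim that, as $k\to\infty$,

$$\chi(s)\to\chi_0+\int_0^\infty K(t)e^{-st}dt,\qquad K(t)=\sum_{m\ne m'}\Phi_{mm'}(r_{mm'}-q_m)\left[(e^{t\bar L}q)_{m'}-(e^{t\bar L}q)_m\right],\tag{14}$$

$$\sigma\to\sum_{m\ne m'}\Phi_{mm'}\left[\ln\frac{\Phi_{mm'}}{\Phi_{m'm}}+D(r_{mm'}\|r_{m'm})\right],\qquad\dot I^{\rm tr}\to\sum_{m\ne m'}\Phi_{mm'}D(r_{mm'}\|q_m).\tag{15}$$

Here and below, susceptibilities converge uniformly on compact subsets of $\mathrm{Re}\,s\ge0$.

To prove this, write $L=k(\Pi-1)+L_{\rm mem}$. The projection $\Pi$ averages over $a$ with weights $1-q_m$ and $q_m$. The operator $L_{\rm mem}$ acts at fixed $a$ as the generator $L^a$ with rates $w^a$.

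Stationarity gives $p-p\Pi=O(1/k)$ and $pL_{\rm mem}\Pi=0$. It follows that

$$p(1,m)=\mu_mq_m+O(1/k),\qquad p(0,m)=\mu_m(1-q_m)+O(1/k).$$

Each switching edge has a current $O(1)$ and a logarithmic flux ratio $O(1/k)$, so its entropy production vanishes in the limit. The memory edges give Eq. (15).

Next write $g=\bar g_m+(a-q_m)d_m/k$. Apply $\Pi$ to the equation $(s-L)g=\delta a$, and also take the difference of its components $a=1$ and $a=0$. This gives

$$(s-\bar L)\bar g=q+\text{const}+O(\|d\|/k),\qquad d=1+(L^1-L^0)\bar g+O(\|d\|/k).$$

Modulo constants, $s-\bar L$ is invertible for $\mathrm{Re}\,s\ge0$. Hence $d$ stays bounded and the error terms vanish. Only switching edges contribute to Eq. (9), which tends to $\sum_m\mu_mq_m(1-q_m)d_m$. Equation (14) follows from the identity

$$\mu_mq_m(1-q_m)(w^1_{mm'}-w^0_{mm'})=\Phi_{mm'}(r_{mm'}-q_m).$$

*Mixing with resets.* Take the disjoint union of one or more memories, and multiply their $\mu$ and $\Phi$ by positive weights that sum to one. Add jumps $m\to m'$ with the activity-independent rates $\delta\mu_{m'}$, where $\delta>0$. The result is irreducible, has stationary distribution $\mu$, and contains the reverse of every transition.

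The new jumps have $r_{mm'}=q_m$. Modulo constants, they multiply $e^{t\bar L}q$ by $e^{-\delta t}$. Equations (14) and (15) and the log-sum inequality therefore give three rules.

- The susceptibility is the weighted mean of the susceptibilities of the parts, evaluated at $s+\delta$.
- The transfer entropy is at most the weighted mean.
- The dissipation exceeds the weighted mean by at most

$$\delta\sum_{m,m'}\mu_m\mu_{m'}D(q_m\|q_{m'})=\delta\,\mathrm{Cov}\left(q,\ln\frac q{1-q}\right).\tag{16}$$

**Supplementary note 2 | Networks that attain the dissipation bounds.**

*A single ring.* Fix complex numbers $\lambda$ and $\Gamma$ with $\mathrm{Re}\,\lambda>0$. Let $N$ be large and even, and put $\Delta=2\pi/N$. The memory is a ring with sites $\vartheta_m=(m+\frac12)\Delta$, and

$$q_m=\frac{1+\cos\vartheta_m}2,\qquad\bar w_{m,m\pm1}=\frac{\mathrm{Re}\,\lambda}{\Delta^2}\mp\frac{\mathrm{Im}\,\lambda}{2\Delta},\qquad r_{m,m\pm1}=\frac12\pm\Delta\,b(\vartheta_m),$$

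where

$$b(\vartheta)=\mathrm{Re}(Be^{-i\vartheta}),\qquad B=\frac{i\lambda(1+\Gamma)}{4\,\mathrm{Re}\,\lambda}.$$

The distribution $\mu$ is uniform, and $\chi_0=1/8$. The function $e^{i\vartheta}$ is an eigenfunction of $\bar L$, with an eigenvalue that tends to $-\lambda$ as $N\to\infty$. Hence $K(t)$ is the real part of a single exponential, whose amplitude and rate converge. With $G=\frac12\mathrm{Re}\,e^{i\vartheta-\lambda t}$, Eq. (14) gives

$$K(t)\to-\tfrac12\langle\cos\vartheta\;\partial_tG\rangle+2(\mathrm{Re}\,\lambda)\langle b\,\partial_\vartheta G\rangle=\mathrm{Re}\left[\left(\frac\lambda8+\frac{iB\,\mathrm{Re}\,\lambda}2\right)e^{-\lambda t}\right]=-\frac18\mathrm{Re}\left(\Gamma\lambda e^{-\lambda t}\right).\tag{17}$$

Near $r=r'=1/2$ we have $D(r\|r')=(2+o(1))(r-r')^2$. Equation (15) then gives

$$\sigma\to\frac{(\mathrm{Im}\,\lambda)^2}{\mathrm{Re}\,\lambda}+16(\mathrm{Re}\,\lambda)\langle b^2\rangle=\frac{(\mathrm{Im}\,\lambda)^2}{\mathrm{Re}\,\lambda}+\frac{|\lambda|^2|1+\Gamma|^2}{2\,\mathrm{Re}\,\lambda}.\tag{18}$$

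*Optimality in Theorem 1.* Take $\lambda>0$ and $\Gamma=1$. Letting $k\to\infty$ and then $N\to\infty$ gives

$$\chi(s)\to\frac{s}{8(s+\lambda)},\qquad\sigma\to2\lambda.$$

For this response, $\mathrm{Re}[i\nu\chi(i\nu)]\to-\lambda/8$ as $\nu\to\infty$, and $dX_\tau/d\tau\to-\lambda/8$ as $\tau\to0$. Both limits equal $-\sigma/16$. Finite networks therefore violate Eq. (4) if $1/16$ is replaced by any smaller constant.

*Proof of Theorem 3.* Put $\Omega=\omega\ln(1/\epsilon)$ and

$$S(s)=\frac s{s+\Omega}\,e^{-2\Omega/s}.$$

Outside the disc $|s+\Omega|\le\Omega$ we have $\mathrm{Re}(1/s)\ge-1/(2\Omega)$. Both factors of $S$ are therefore bounded and analytic there, and both equal $1$ at infinity. Parametrize the boundary as $s=-\lambda(\theta)$, and set

$$\lambda(\theta)=\Omega(1-e^{i\theta}),\qquad\Gamma(\theta)=e^{2\Omega/\lambda(\theta)},\qquad0<\theta<2\pi.$$

Then $|\Gamma|=e$. Cauchy's formula and the mean value property for the exterior of the disc give

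$$S(s)=1-\int_0^{2\pi}\frac{d\theta}{2\pi}\,\frac{\Gamma\lambda}{s+\lambda},\qquad\int_0^{2\pi}\frac{d\theta}{2\pi}\,\Gamma=1.\tag{19}$$

Take one ring for each $\theta_j=2\pi(j-\frac12)/J$, $j=1,\dots,J$, with parameters $\lambda(\theta_j)$ and $\Gamma(\theta_j)$. Mix the rings with equal weights and with reset rate $\delta=\omega$. Let $k\to\infty$, then $N\to\infty$, and then $J\to\infty$.

The grid is symmetric under complex conjugation. The function $\Gamma\lambda/(s+\omega+\lambda)$ is jointly continuous for $\theta\in[0,2\pi]$ and $\mathrm{Re}\,s\ge0$. Equations (17) and (19) thus yield

$$\chi(s)\to\tfrac18S(s+\omega).$$

Since $S(\infty)=1$, we have $\liminf\chi_*\ge1/8$. For $|\nu|\le\omega$ we have $\mathrm{Re}[1/(\omega+i\nu)]\ge1/(2\omega)$, and hence

$$|S(\omega+i\nu)|<e^{-\Omega/\omega}=\epsilon.$$

The inequality is strict on a compact band, so the approximating finite networks eventually satisfy Eq. (3).

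We next compute the cost. On the circle, Eq. (18) equals $\Omega(1+\cos\theta)+\Omega|1+\Gamma|^2$. This function is bounded and continuous on $(0,2\pi)$, and by Eq. (19) its mean is $(4+e^2)\Omega$. The reset cost (16) tends to

$$\frac\omega\pi\int_0^\pi\cos\vartheta\,\ln\cot\frac\vartheta2\,d\vartheta=\omega.$$

Here the midpoint sums converge because the endpoint singularities are monotone and integrable. Since $\ln(1/\epsilon)\ge\ln4$, we obtain

$$\limsup\sigma\le(4+e^2)\Omega+\omega<12.2\,\omega\ln(1/\epsilon).\tag{20}$$

It remains to scale the sensitivity and the cost down together. Given a network and $0<\zeta<1$, add a state $o$ with activity $\langle a\rangle$. Set

$$w_{xo}=\delta(1-\zeta),\qquad w_{ox}=\delta\zeta p_x,\qquad a_{xo}=a_x.$$

The new stationary probabilities are $\zeta p_x$ and $1-\zeta$. The new edges carry no current, so the dissipation is $\zeta\sigma$. In Eq. (9), the new function $g$ vanishes at $o$ and equals $(s+\delta(1-\zeta)-L)^{-1}\delta a$ elsewhere. The new susceptibility therefore tends to $\zeta\chi(s)$ as $\delta\to0$.

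Choose $\zeta<1$ with $8\bar\chi<\zeta<8.1\bar\chi$. Sufficiently close approximations then have $\chi_*\ge\bar\chi$ and satisfy Eq. (3). By Eq. (20), their dissipation is below $100\,\bar\chi\,\omega\ln(1/\epsilon)$. ∎

**Supplementary note 3 | Proof of Theorem 4.**

*The inequality.* Pinsker's inequality $D(r\|q)\ge2(r-q)^2$ and the Cauchy–Schwarz inequality, applied to Eq. (14), give

$$K(t)^2\le\frac{\dot I^{\rm tr}}2\sum_{m\ne m'}\Phi_{mm'}\left[(e^{t\bar L}q)_{m'}-(e^{t\bar L}q)_m\right]^2=-\frac{\dot I^{\rm tr}}2\,\frac d{dt}\mathrm{Var}(e^{t\bar L}q).$$

Now let $S=\chi/\chi_0$, so that $S=1+O(1/s)$ at infinity. Integration over $t$ and Parseval's identity yield

$$\dot I^{\rm tr}\,\frac V{\chi_0^2}\ge\frac2\pi\int_0^\infty|S(i\nu)-1|^2d\nu.\tag{21}$$

We split the integrand as

$$|S-1|^2=\left(|S|^2-1-\ln|S|^2\right)+2H,\qquad H:=\ln|S|-\mathrm{Re}(S-1).\tag{22}$$

The first term is nonnegative everywhere. On the band it is at least $\epsilon^2-1-\ln\epsilon^2$.

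The function $H$ is $O(|s|^{-2})$ at infinity and is integrable on the imaginary axis. Equation (13) and the Poisson formula for $\mathrm{Re}\,S$ give $\int_0^\infty P_s(\nu)H(i\nu)\,d\nu\ge H(s)$. Multiplying by $s$ and letting $s\to\infty$, we find $\int_0^\infty H(i\nu)\,d\nu\ge0$. This proves Eq. (8).

*The optimal response.* Take $\epsilon'<\epsilon$ and $\omega'>\omega$, close to $\epsilon$ and $\omega$, and define

$$S_1(s)=\exp\left[-\frac2\pi\ln\frac1{\epsilon'}\,\arctan\frac{\omega'}s\right].$$

Its modulus on the imaginary axis is $\epsilon'$ for $|\nu|<\omega'$ and $1$ for $|\nu|>\omega'$. Both $\ln|S_1|$ and $\mathrm{Re}\,S_1$ are bounded harmonic functions, so the estimates following Eq. (22) become equalities.

The function $S_1-1$ is bounded and $O(1/s)$. It is therefore the Laplace transform of a real function in $L^2(0,\infty)$, whose squared norm is $(\omega'/\pi)(\epsilon'^2-1-\ln\epsilon'^2)$.

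Fix $\delta>0$ so small that $|S_1(\delta+i\nu)|<\epsilon$ for $|\nu|\le\omega$. Convergence in $L^2$ implies uniform convergence of Laplace transforms on $\mathrm{Re}\,s=\delta$. We can thus choose a real continuous function $f$, supported in some interval $[0,T]$, with two properties:

- its Laplace transform satisfies $|1+\hat f(\delta+i\nu)|<\epsilon$ for $|\nu|\le\omega$;
- $2\|f\|_2^2$ is arbitrarily close to the right-hand side of Eq. (8).

*A memory that realizes it.* Let the memory be a string of $n=\lceil\Lambda T\rceil$ signs $b_1,\dots,b_n$. Under $\bar L$, the string shifts by one place at rate $\Lambda$, and a fair new sign $b$ enters at the first place. The distribution $\mu$ is uniform. For constants $\gamma,\eta>0$ and large $\Lambda$, set

$$q=\frac12+\frac14\sin\Big(\sum_jc_jb_j\Big),\qquad c_j=\frac{\gamma f(j/\Lambda)}{\sqrt\Lambda},\qquad r=q+\frac{\eta b}{\sqrt\Lambda}.$$

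Equation (14) gives $K(t)=\eta\sqrt\Lambda\,\langle b_1e^{t\bar L}q\rangle$. The number of shifts in time $t$ is Poisson distributed, so

$$\hat K(s)=\frac\eta{\sqrt\Lambda}\sum_j\frac{\langle b_jq\rangle}{(1+s/\Lambda)^{j}},\qquad\langle b_jq\rangle=\frac14\sin c_j\prod_{i\ne j}\cos c_i.$$

We also have $V=(1-\prod_j\cos2c_j)/32$ and $\chi_0=\frac14-V$. Put $v=\gamma^2\|f\|_2^2$. As $\Lambda\to\infty$,

$$\hat K(s)\to\frac{\eta\gamma}4e^{-v/2}\hat f(s),\qquad V\to\frac{1-e^{-2v}}{32}.$$

Since $q\in[\frac14,\frac34]$, Eq. (15) gives

$$\dot I^{\rm tr}\le\frac{\eta^2}2\left\langle\frac1{q(1-q)}\right\rangle+o(1)\le2\eta^2\left(1+\frac{16V}3\right)+o(1).$$

Choose $\eta=4\chi_0e^{v/2}/\gamma$, using the limiting value of $\chi_0$, and add resets at rate $\delta$. These also supply the reverse transitions. Then $\chi(s)/\chi_0\to1+\hat f(s+\delta)$, so the hypothesis of Theorem 4 holds for large $\Lambda$. Moreover,

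$$\limsup_{\Lambda\to\infty}\ \dot I^{\rm tr}\,\frac V{\chi_0^2}\le\frac{e^v(1-e^{-2v})}{\gamma^2}\left(1+\frac v3\right).$$

The right-hand side tends to $2\|f\|_2^2$ as $\gamma\to0$. ∎

**Supplementary note 4 | Finite steps and linear Langevin networks.**

*Derivation of Eq. (5).* Let $L_h$ be the generator after the step, so that $\langle a\rangle_\tau=\langle(1-\tau L_h)^{-1}a\rangle$. Put $\kappa=1-e^{-h}$ and $\psi=e^{-ha}=1-\kappa a$, and define the inner product $(f,g)=\langle e^{ha}fg\rangle$. Let

$$U=(1-\tau L_h)^{-2}\psi,\qquad W=\tau L_hU=U-(1-\tau L_h)^{-1}\psi.$$

The operator $(1-\tau L_h)^{-1}$ is a stochastic matrix, so $|U|\le1$ and $|W|\le\kappa$. Using $\psi=U-2W+\tau L_hW$, we find

$$-\kappa\frac{d\langle a\rangle_\tau}{d\tau}=(\psi,L_hU)=(U,L_hU)-\frac2\tau(W,W)+(W,L_hW).$$

For a real function $f$, let $\bar f_e$ be its mean over the two ends of $e$. Stationarity applied to $f^2$ gives $\sum_ej_e\bar f_e\nabla_ef=0$. Therefore

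$$(f,L_hf)=\sum_e\left[j_e(e^{ha_e}-e^{h/2})\bar f_e\nabla_ef-\tfrac12A_ee^{ha_e}(\nabla_ef)^2\right]\le\frac\sigma4(e^{h/2}-1)^2\max f^2.$$

In the last step we maximized each term over $\nabla_ef$, and used Eq. (12) together with $(e^{ha_e}-e^{h/2})^2e^{-ha_e}\le(e^{h/2}-1)^2$. Applying this bound to $U$ and $W$ gives

$$-\frac{d\langle a\rangle_\tau}{d\tau}\le\frac\sigma4(1+\kappa^2)\,e^h\tanh\frac h4\le\frac\sigma{16}\,he^{2h}.$$

*Linear Langevin networks.* Let $a$ be one coordinate of a stable linear system with drift $F$ and independent white noises of intensities $2T^i>0$. Let the signal add $T^ah$ to $\dot a$. The mean local velocities are $v_i=F_i-T^i\partial_i\ln p$, and $\sigma=\sum_i\langle v_i^2\rangle/T^i$.

The function $g=(s-L)^{-1}\delta a$ is now affine, and $\mathcal E=\sum_iT^i|\partial_ig|^2$. Integration by parts gives

$$\chi(s)=T^a\partial_ag=-\langle\delta a\,Lg\rangle+\langle\delta a\;v\cdot\nabla g\rangle.$$

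The first term obeys Eq. (11). The second has modulus at most $\sqrt{\mathrm{Var}(a)\,\sigma\mathcal E}$. Hence $\mathrm{Re}[s\chi(s)]\ge-\sigma\,\mathrm{Var}(a)/4$, and the remaining arguments of the Method section apply unchanged. ∎
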